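# Hotelling-Type Asymmetric Tensor Deflation: A Correction and a Short Proof without Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seddik, Guillaud, Decurninge and Goulart stated a system of equations for the limiting singular values and alignments of Hotelling deflation on a large spiked tensor. We show that their theorem is false as stated: it fails at the second step, even for exact best rank-one approximations of a strong signal. We then prove a corrected system for every rank, every order and all positive aspect ratios. It agrees with theirs at the first step. The proof uses Gaussian integration by parts and one contraction estimate, with no resolvent and no limiting spectral distribution theorem. For tensors of order $d$, it applies to arbitrary convergent sequences of critical points whose singular values have limits above $(d-1)\sqrt d$. On the rest of the original range, it requires the critical points to be close to Lipschitz functions of the noise.

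## 1. INTRODUCTION

The spiked tensor model of Montanari and Richard [2] consists of a rank-one signal observed in Gaussian noise. In the symmetric case, the accuracy of maximum likelihood was determined in [3], and the expected number of critical points in [4].

Goulart, Couillet and Comon [5] proposed to study this model through random matrices, and Seddik, Guillaud and Couillet [6] carried the method over to asymmetric tensors. One applies Stein's lemma to the optimality conditions and expresses the derivatives of the singular vectors through the resolvent of a contracted tensor. One then finds the limiting spectrum of this matrix, which itself depends on the singular vectors.

The method was applied to Hotelling deflation [7] with correlated spikes in [8] and [1]. The main result, [1, Theorem 3.4], comes with a proof sketch that refers to [6]. Related work treats symmetric deflation [9], orthogonalized deflation [10] and joint estimation of several spikes [11]. We know of no complete proof of [1, Theorem 3.4], and of no earlier correction.

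**Contribution:** The theorem cannot be proved as printed, because Proposition 3.9 gives a counterexample satisfying all its hypotheses. Each step subtracts an estimate that depends on the noise, and the equations of [1] omit the response of later steps to that dependence. Theorem 3.7 restores the missing terms.

Our proof never solves for the Jacobian of the singular vectors. Stein's lemma involves only one partial trace of this Jacobian. We write down a candidate for that trace and show that the error is at most a fixed fraction of itself. This replaces the whole random matrix analysis, including [1, Theorem 3.3].

The starting point, Stein's lemma applied to the optimality conditions, comes from [5, 6]. The operators below and their isometry formula are standard in Malliavin calculus [12]. Splitting a Gaussian matrix into creation and annihilation parts is familiar from free probability [13], and our correction is an Onsager term of the kind found in message passing [14]. Lipschitz dependence on the noise is the stability notion used by Huang and Sellke [15], and inequality (7) is analogous to their trivialization condition [16].

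## 2. NOTATION AND BACKGROUND

### 2.1. Tensor notation and contractions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. For vectors $v_\ell\in\mathbb R^{n_\ell}$, $1\le\ell\le d$, put
$$v_{-\ell}=\bigotimes_{m\ne\ell}v_m,\qquad v_{-\ell m}=\bigotimes_{m'\ne\ell,m}v_{m'}.$$
The contraction of $F$ with $Y$ over all modes of $Y$ is $F\cdot Y$. Thus $F\cdot v_{-\ell m}\in\mathbb R^{n_\ell}$ when $F$ has every mode except $m$. For matrices $H_1,\dots,H_d$, the symbols $H_{-\ell}$ and $H_{-\ell m}$ denote the corresponding entrywise products. The entrywise product is written $\odot$.

Throughout, $N=\sum_\ell n_\ell\to\infty$ and $n_\ell/N\to c_\ell>0$. (Positivity is also needed to define $h_\ell$ in [1].) We set $\|F\|_2^2=\mathbb E|F|^2$, and $F\approx G$ means $\|F-G\|_2\to0$.

### 2.2. Gaussian background

Let $W\in\mathbb R^{n_1\times\dots\times n_d}$ have independent $\mathcal N(0,1/N)$ entries. We use the following textbook facts [12, 17].

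**Lipschitz functions:** If $\varphi(W)$ is real and $C$-Lipschitz for $|\cdot|$, then $\mathbb E[W_a\varphi]=N^{-1}\mathbb E\,\partial_a\varphi$ (Stein) and $\operatorname{Var}\varphi\le C^2/N$ (Poincaré). Moreover, $\mathbb P(|\varphi-\mathbb E\varphi|>t)\le2e^{-Nt^2/2C^2}$. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun).

**Spectral norm:** Sudakov–Fernique comparison with a sum of $d$ independent linear forms gives $\mathbb E\|W\|\le\sum_\ell\sqrt{n_\ell/N}\le\sqrt d$. Hence $\|W\|$ has bounded moments and $\limsup\|W\|\le\sqrt d$ almost surely.

**Hermite expansion:** Write $F=\sum_{s\ge0}F_{[s]}$ for the decomposition of $F(W)$ by Hermite degree. Then
$$\mathcal E(F):=N^{-1}\mathbb E|\nabla F|^2=\sum_s s\|F_{[s]}\|_2^2 .$$
For fixed $\varepsilon\in(0,1)$, write $W=\sqrt{1-\varepsilon^2}\,W_0+\varepsilon W_1$ with independent copies $W_0,W_1$, and put $\bar F=\mathbb E[F\mid W_0]$. By Mehler's formula, the seminorm $[F]:=\|F-\bar F\|_2$ satisfies
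$$[F]^2=\sum_s\big(1-(1-\varepsilon^2)^s\big)\|F_{[s]}\|_2^2,\qquad \varepsilon\|F-\mathbb EF\|_2\le[F]\le\varepsilon\,\mathcal E(F)^{1/2}.\tag{1}$$

**Two operators:** Fix a mode $\ell$ and index the entries of $W$ as $W_{pq}$, where $p$ belongs to mode $\ell$ and $q$ collects the other modes. For a vector $w(W)$ indexed by $p$ and a tensor $Y(W)$ indexed by $q$, define
$$(D_\ell w)_q=\frac1N\sum_p\partial_{pq}w_p,\qquad(\delta_\ell Y)_p=\sum_q\Big(W_{pq}Y_q-\frac1N\partial_{pq}Y_q\Big).$$
By Stein's lemma they are adjoint: $\mathbb E\langle w,\delta_\ell Y\rangle=\mathbb E\langle D_\ell w,Y\rangle$. The first lowers the Hermite degree by one and the second raises it by one. The truncation
$$D^\circ_\ell w=\sum_{s\le\sqrt N}D_\ell w_{[s+1]}$$
is defined for every square-integrable $w$ and vanishes on constants.

Call $v=(v_1(W),\dots,v_d(W))$ *regular* if $|v_\ell|\le1$, $|v_\ell|\to1$ in probability, and each $v_\ell$ is $C$-Lipschitz with $C$ independent of $N$. In this case $|D_\ell v_\ell|\le C$, because $\langle D_\ell v_\ell,Y\rangle$ is $1/N$ times a sum of $n_\ell$ derivatives in the directions $e_p\otimes Y$. Also $\mathcal E(v_\ell)$ and $\mathcal E(v_{-\ell})$ are bounded, because the Jacobians have bounded operator norm and rank at most $N$. The product rule gives the exact identity
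$$W\cdot v_{-\ell}=\delta_\ell v_{-\ell}+\sum_{m\ne\ell}(D_mv_m)\cdot v_{-\ell m}.\tag{2}$$

**Lemma 2.1.** *The operator $D_\ell^\circ$ has norm at most $\sqrt{c_\ell}+o(1)$, both for $\|\cdot\|_2$ and for $[\,\cdot\,]$. If $v$ is regular, then $D^\circ_\ell v_\ell\approx D_\ell v_\ell$ and $D^\circ_\ell\delta_\ell v_{-\ell}\approx c_\ell v_{-\ell}$.*

*Proof.* For polynomial $Y$, two integrations by parts give
$$\|\delta_\ell Y\|_2^2=\frac{n_\ell}N\|Y\|_2^2+\frac1{N^2}\sum_{p,q,q'}\mathbb E\big[\partial_{pq'}Y_q\,\partial_{pq}Y_{q'}\big].$$
By Cauchy–Schwarz, the last term has modulus at most $\mathcal E(Y)/N$. So on degree $s$, the self-adjoint operator $D_\ell\delta_\ell$ is within $s/N$ of $(n_\ell/N)I$. By adjointness,
$$\|D_\ell w_{[s+1]}\|_2^2\le\frac{n_\ell+s}N\|w_{[s+1]}\|_2^2 .$$
Both norm bounds follow, since the weights in (1) increase with $s$. The two approximations also follow: the degrees $s>\sqrt N$ contribute $O(\mathcal E(v_\ell)/\sqrt N)$ to $\|D_\ell v_\ell\|_2^2$ and $O(\mathcal E(v_{-\ell})/\sqrt N)$ to $\|v_{-\ell}\|_2^2$. ∎

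The next lemma contains a Bessel inequality. It allows the contraction argument to reach the edge of the spectrum.

**Lemma 2.2.** *Let $v$ be regular and let $m$ be a mode.*

*(a) $\operatorname{Var}\langle D_mv_m,v_{-m}\rangle\to0$.*

*(b) Let $F(W)$ have every mode except $m$. If $|F|$ is uniformly bounded and $\operatorname{Var}\langle F,v_{-m}\rangle\to0$, then*
$$\sum_{\ell\ne m}[F\cdot v_{-\ell m}]^2\le(1+C\varepsilon\sqrt d)^2[F]^2+o(1).$$

*Proof.* (a) For deterministic $Y$, Stein's lemma in $W_1$ gives
$$\langle\overline{D_mv_m},Y\rangle=\varepsilon^{-1}\mathbb E[\langle v_m,W_1\cdot Y\rangle\mid W_0].$$
Since $\mathbb E|W_1\cdot Y|\le|Y|$, the tensor $\overline{D_mv_m}$ is $(C/\varepsilon)$-Lipschitz in $W_0$. By Poincaré, $\langle\overline{D_mv_m},\overline{v_{-m}}\rangle$ has vanishing variance. Its $L^2$ distance to $\langle D_mv_m,v_{-m}\rangle$ is at most $[D_mv_m]+C[v_{-m}]$, which is $O(\varepsilon)+o(1)$ by Lemma 2.1 and (1). Let $N\to\infty$ and then $\varepsilon\to0$.

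(b) Put $\sigma=\langle F-\bar F,v_{-m}\rangle$ and define $z_\ell$ by
$$F\cdot v_{-\ell m}=\bar F\cdot v_{-\ell m}+\sigma v_\ell+z_\ell .$$
Poincaré's inequality in $W_1$, applied to each coordinate and summed, gives
$$[\bar F\cdot v_{-\ell m}]^2+[\langle\bar F,v_{-m}\rangle]^2=O(\|\bar F\|_2^2/N),\qquad\mathbb E\big[|v_\ell-\bar v_\ell|^2\mid W_0\big]\le C^2\varepsilon^2 .$$
Thus the first term of the decomposition is negligible, and $[\sigma]\to0$. For the second term,
$$[\sigma v_\ell]\le[\sigma]+\|\bar\sigma(v_\ell-\bar v_\ell)\|_2\le o(1)+C\varepsilon[F].$$
If the $v_\ell$ are unit vectors, the tensors $z_\ell\otimes v_{-\ell m}$ are the projections of $F-\bar F$ on the mutually orthogonal subspaces $v_\ell^\perp\otimes v_{-\ell m}$. Since $|v_\ell|\to1$ and $F$ is bounded, we get $\sum_{\ell\ne m}\|z_\ell\|_2^2\le[F]^2+o(1)$. The triangle inequality completes the proof. ∎

## 3. MODEL AND MAIN RESULTS

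Fix $r\ge1$, $d\ge3$ and $\beta_1,\dots,\beta_r\ge0$. For deterministic unit vectors $x_{k,\ell}\in\mathbb R^{n_\ell}$, let
$$\mathcal T_1=\sum_{k=1}^r\beta_k\,x_{k,1}\otimes\dots\otimes x_{k,d}+W .$$

**Tensor deflation:** Step $i\le r$ selects a critical point, meaning a number $\hat\lambda_i>0$ and unit vectors $\hat u_{i,\ell}$ such that
$$\mathcal T_i\cdot\hat u_{i,-\ell}=\hat\lambda_i\hat u_{i,\ell}\qquad(1\le\ell\le d).\tag{3}$$
It then sets $\mathcal T_{i+1}=\mathcal T_i-\hat\lambda_i\,\hat u_{i,1}\otimes\dots\otimes\hat u_{i,d}$.

### 3.1. The analytical approach

**Definition 3.1.** Let $g_1,\dots,g_d$ be the Stieltjes transforms of positive measures of masses $c_1,\dots,c_d$ that solve
$$g_\ell^2-(g+z)g_\ell-c_\ell=0,\qquad g=\sum_\ell g_\ell .$$
They exist and are unique [18, Theorem 2.1]. Let $\mu$ be the sum of these measures and $\mathcal S(\mu)$ its support. As in [1], put $f=z+g$ and
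$$h_\ell=-c_\ell/g_\ell=z+\sum_{m\ne\ell}g_m .\tag{4}$$

**Assumption 3.2.** The following deterministic limits exist in probability, and $\lambda_i\notin\mathcal S(\mu)$:
$$\hat\lambda_i\to\lambda_i,\quad\langle x_{i,\ell},x_{j,\ell}\rangle\to\alpha_{ij,\ell},\quad\langle x_{i,\ell},\hat u_{j,\ell}\rangle\to\rho_{ij,\ell},\quad\langle\hat u_{i,\ell},\hat u_{j,\ell}\rangle\to\eta_{ij,\ell}.$$

Compared with [1, Assumption 3.1], we do not need almost sure convergence or $\rho_{ij,\ell}>0$. We keep the signs of the alignments, as in [9]. Absolute values cannot distinguish two parallel spikes that add from two that cancel.

Let $A_\ell,R_\ell,H_\ell$ be the $r\times r$ matrices with entries $\alpha_{ij,\ell},\rho_{ij,\ell},\eta_{ij,\ell}$. Define $B_\ell$ and the upper triangular matrix $L_\ell$ by
$$B_{ki,\ell}=\beta_k\prod_{m\ne\ell}\rho_{ki,m},\qquad L_{ki,\ell}=\mathbf 1_{k\le i}\,\lambda_k\prod_{m\ne\ell}\eta_{ki,m}.$$
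Expanding (3) shows that $u=\hat u$ satisfies
$$\sum_{k\le i}L_{ki,\ell}\,u_{k,\ell}=\sum_kB_{ki,\ell}\,x_{k,\ell}+W\cdot u_{i,-\ell}\tag{5}$$
up to an error that tends to zero in probability.

The argument of [1, 6] applies Stein's lemma to the critical points and treats the resolvent that gives their derivatives as bounded. We state this kind of regularity as an explicit hypothesis.

**Assumption 3.3.** For each $i$ there is a regular family $v_i$ such that $|\hat u_{i,\ell}-v_{i,\ell}(W)|\to0$ in probability for all $\ell$.

**Proposition 3.4.** *If $\min_i\lambda_i>(d-1)\sqrt d$, then Assumption 3.2 implies Assumption 3.3.*

*Proof.* Choose $\omega>\sqrt d$ with $(d-1)\omega<\min_i\lambda_i$. Let $\Omega$ be the set of pairs $(W,u)$ such that $\|W\|\le\omega$, the $u_{i,\ell}$ are unit vectors, and each equation (5) holds within $t_N$. If $t_N\to0$ slowly enough, then $(W,\hat u)\in\Omega$ with probability tending to one.

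For two pairs in $\Omega$, put $\Delta_i=\max_\ell|u_{i,\ell}-u'_{i,\ell}|$. Subtracting their equations gives
$$(\lambda_i-(d-1)\omega)\Delta_i\le|W-W'|+2t_N+\sum_{k<i}\lambda_k\Delta_k .$$
By induction, $\Delta_i\le C'(|W-W'|+t_N)$ for a constant $C'$.

Take a maximal subset of $\Omega$ whose tensors are $t_N$-separated. On this subset $W\mapsto u_{i,\ell}$ is $2C'$-Lipschitz. Extend it by Kirszbraun's theorem and project on the unit ball. The resulting map is within $4C't_N$ of $u_{i,\ell}$ throughout $\Omega$. ∎

**Definition 3.5.** The *response matrices* $\Gamma_1,\dots,\Gamma_d$ are the upper triangular $r\times r$ matrices with diagonal entries $\Gamma_{ii,\ell}=-g_\ell(\lambda_i)$ such that
$$\Gamma_\ell K_\ell=c_\ell I,\qquad\text{where}\quad K_\ell:=L_\ell-\sum_{m\ne\ell}\Gamma_m\odot H_{-\ell m}.\tag{6}$$

We check that they exist and are unique. At a real point outside $\mathcal S(\mu)$ we have $h_\ell\ne0$ and $g'_\ell>0$. Differentiating (4) gives $g_\ell'=c_\ell h_\ell^{-2}(1+\sum_{m\ne\ell}g_m')$. Hence there is $\kappa<1$ such that
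$$\frac{c_\ell}{h_\ell(\lambda_i)^2}\sum_{m\ne\ell}g'_m(\lambda_i)\le\kappa\,g'_\ell(\lambda_i)\qquad\text{for all }i,\ell.\tag{7}$$
The diagonal of (6) holds because $K_{ii,\ell}=h_\ell(\lambda_i)$. For $k<i$, entry $(k,i)$ of (6) prescribes $(I-M)(\Gamma_{ki,\ell})_{\ell\le d}$ in terms of entries closer to the diagonal, where
$$M_{\ell m}=\mathbf 1_{m\ne\ell}\,\frac{c_\ell\,(H_{-\ell m})_{ki}}{h_\ell(\lambda_k)h_\ell(\lambda_i)} .$$
With $p_\ell=(g'_\ell(\lambda_k)g_\ell'(\lambda_i))^{1/2}$, Cauchy–Schwarz and (7) give $\sum_m|M_{\ell m}|p_m\le\kappa p_\ell$. So $I-M$ is invertible, and induction on $i-k$ determines every entry.

The following theorem takes the place of the spectral analysis in [1].

**Theorem 3.6.** *Under Assumptions 3.2 and 3.3, for all $i$ and $\ell$,*
$$D_\ell v_{i,\ell}\approx\sum_{k\le i}\Gamma_{ki,\ell}\,v_{k,-\ell},\qquad\sum_{k\le i}K_{ki,\ell}\,v_{k,\ell}\approx\sum_kB_{ki,\ell}\,x_{k,\ell}+\delta_\ell v_{i,-\ell}.\tag{8}$$

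*Proof.* Define the uniformly bounded errors
$$F_{i,\ell}=D_\ell v_{i,\ell}-\sum_{k\le i}\Gamma_{ki,\ell}\,v_{k,-\ell},\qquad y_{i,\ell}=\sum_{m\ne\ell}F_{i,m}\cdot v_{i,-\ell m}.$$
Since $\|W\|$ has bounded moments, (5) holds for $u=v$ in the sense of $\approx$. Substitute (2) and use $\langle v_{k,-\ell m},v_{i,-\ell m}\rangle\approx(H_{-\ell m})_{ki}$. This gives
$$\sum_{k\le i}K_{ki,\ell}\,v_{k,\ell}\approx\sum_kB_{ki,\ell}\,x_{k,\ell}+\delta_\ell v_{i,-\ell}+y_{i,\ell}.\tag{9}$$
It therefore suffices to prove $F_{i,\ell}\approx0$, which we do by induction on $i$.

Apply $D_\ell^\circ$ to (9). By Lemma 2.1 and (6), the left side becomes $\sum_{k\le i}K_{ki,\ell}F_{k,\ell}+c_\ell v_{i,-\ell}$ and the right side becomes $c_\ell v_{i,-\ell}+D^\circ_\ell y_{i,\ell}$, up to $\approx$. The induction hypothesis leaves
$$h_\ell(\lambda_i)F_{i,\ell}\approx D_\ell^\circ y_{i,\ell}.\tag{10}$$

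Evaluate $h_\ell$ and $g_\ell'$ at $\lambda_i$, and put $b_{\ell m}=[F_{i,m}\cdot v_{i,-\ell m}]$. By (10) and Lemma 2.1,
$$|h_\ell|\,[F_{i,\ell}]\le\sqrt{c_\ell}\sum_{m\ne\ell}b_{\ell m}+o(1).$$
Cauchy–Schwarz and (7) then give
$$\frac{[F_{i,\ell}]^2}{g'_\ell}\le\kappa\sum_{m\ne\ell}\frac{b_{\ell m}^2}{g'_m}+o(1).$$
Lemma 2.2(b) applies to $F_{i,m}$, by Lemma 2.2(a) and the convergence of the alignments. Summing over $\ell$, we obtain
$$\sum_\ell\frac{[F_{i,\ell}]^2}{g_\ell'}\le\kappa(1+C\varepsilon\sqrt d)^2\sum_m\frac{[F_{i,m}]^2}{g_m'}+o(1).$$
Fix $\varepsilon$ so small that the factor on the right is below one. Then $[F_{i,m}]\to0$, so $b_{\ell m}\to0$ by Lemma 2.2(b), and $[y_{i,\ell}]\to0$. By (1), $y_{i,\ell}\approx\mathbb Ey_{i,\ell}$. Since $D_\ell^\circ$ is bounded and vanishes on constants, (10) gives $F_{i,\ell}\approx0$. ∎

**Limiting singular values and alignments:** The corrected form of [1, Theorem 3.4] now follows by taking inner products.

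**Theorem 3.7.** *Suppose that Assumption 3.2 holds, and that either $\min_i\lambda_i>(d-1)\sqrt d$ or Assumption 3.3 holds. Then, for every mode $\ell$,*
$$\boxed{\;R_\ell K_\ell=A_\ell B_\ell,\qquad H_\ell K_\ell=R_\ell^\top B_\ell+\Gamma_\ell^\top H_{-\ell}.\;}\tag{11}$$

*Proof.* By Proposition 3.4, Theorem 3.6 applies in both cases. Take the expected inner product of the second relation in (8) with $x_{j,\ell}$, and then with $v_{j,\ell}$. By adjointness and the first relation in (8),
$$\mathbb E\langle x_{j,\ell},\delta_\ell v_{i,-\ell}\rangle=0,\qquad\mathbb E\langle v_{j,\ell},\delta_\ell v_{i,-\ell}\rangle=\mathbb E\langle D_\ell v_{j,\ell},v_{i,-\ell}\rangle\to(\Gamma_\ell^\top H_{-\ell})_{ji}.$$
This gives entry $(j,i)$ of both identities. ∎

To compare with [1], replace each $\Gamma_\ell$ by its diagonal, both in $K_\ell$ and in (11). The first identity becomes the second family of equations in [1, Theorem 3.4]. The diagonal of the second identity becomes the first family,
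$$f(\lambda_i)+\sum_{k<i}\lambda_k\prod_\ell\eta_{ki,\ell}-\sum_k\beta_k\prod_\ell\rho_{ki,\ell}=0.\tag{12}$$
Its entries with $j<i$ become the third family. (That range is printed as $i<j$ in [1], but [1, Corollary 3.5] and [8] use $j<i$.)

Theorem 3.7 therefore recovers the published equations for $i=1$, and for all steps when $H_\ell=I$ for every $\ell$. In general, the off-diagonal responses must be kept.

### 3.2. The case of rank 2 and order 3

Let $r=2$, $d=3$ and $n_1=n_2=n_3=n$. Then $g_\ell=g/3$ and $h_\ell=h:=-1/g$, and $\mathcal S(\mu)=[-2\sqrt{2/3},2\sqrt{2/3}]$.

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, suppose that the limiting alignments do not depend on $\ell$. Put $\eta=\eta_{12}$ and*
$$\tau=-\frac{\lambda_1\eta^2}{3h(\lambda_1)h(\lambda_2)-2\eta}.$$
*Then, for $j=1,2$,*
$$\begin{aligned}
f(\lambda_1)-\textstyle\sum_k\beta_k\rho_{k1}^3&=0,\\
h(\lambda_1)\rho_{j1}-\textstyle\sum_k\beta_k\alpha_{jk}\rho_{k1}^2&=0,\\
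f(\lambda_2)+\lambda_1\eta^3-\textstyle\sum_k\beta_k\rho_{k2}^3&=3\tau\eta^2,\\
h(\lambda_2)\rho_{j2}+\lambda_1\rho_{j1}\eta^2-\textstyle\sum_k\beta_k\alpha_{jk}\rho_{k2}^2&=2\tau\eta\rho_{j1},\\
h(\lambda_2)\eta+\big(\lambda_1+\tfrac13g(\lambda_1)\big)\eta^2-\textstyle\sum_k\beta_k\rho_{k1}\rho_{k2}^2&=2\tau\eta .
\end{aligned}$$

*Proof.* By uniqueness, $\Gamma_\ell$ does not depend on $\ell$. We have $K_{12}=\lambda_1\eta^2-2\eta\Gamma_{12}$, and entry $(1,2)$ of (6) reads $K_{12}/(3h(\lambda_1))+\Gamma_{12}h(\lambda_2)=0$. Thus $\Gamma_{12}=\tau$. Now expand (11). ∎

In [1, Corollary 3.5], all seven right-hand sides are zero. Under our hypotheses, this is true only when $\eta=0$. The next result gives an explicit failure by a direct calculation that does not use Theorem 3.7.

**Proposition 3.9.** *Let $x_{k,\ell}=x_k$ with $\langle x_1,x_2\rangle=\alpha$, where $\alpha>0$ is a sufficiently small constant. Put $b=\alpha^{-5}$, $\beta_1=b^2$ and $\beta_2=b$. Use the best rank-one approximation at both steps. Along a sequence of dimensions, [1, Assumption 3.1] holds and all alignments are positive, but the left side of (12) for $i=2$ equals $-\alpha^9+O(\alpha^{10})\ne0$.*

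*Proof.* We work on the event $\|W\|\le2$, which almost surely holds for all large $n$. The constants in $O(\cdot)$ are absolute.

*A perturbation bound.* Let $|x|=1$ and $\|\Delta\|\le\epsilon_0$, with $\epsilon_0$ a small absolute constant. The vectors of a best rank-one approximation of $x^{\otimes3}+\Delta$ satisfy $\prod_\ell\langle x,u_\ell\rangle\ge1-2\epsilon_0$. After changing two signs if necessary, every factor is at least $1-2\epsilon_0$. By the optimality conditions, $u_\ell$ is the normalization of
$$x+\frac{\Delta\cdot u_{-\ell}}{\prod_{m\ne\ell}\langle x,u_m\rangle}.$$
This expression is $O(\epsilon_0)$-Lipschitz in $u$ and $O(1)$-Lipschitz in $\Delta$. Hence $u$ is unique and is $O(1)$-Lipschitz in $\Delta$ for the spectral norm. In particular, $u_\ell=x+O(\|\Delta\|)$.

*The hypotheses of [1] hold.* Apply the bound to $\mathcal T_1/b^2$. It gives $\hat u_{1,\ell}=x_1+O(1/b)$, so $\langle x_1,\hat u_{1,\ell}\rangle=1-O(b^{-2})$ and $\langle x_2,\hat u_{1,\ell}\rangle=\alpha+O(1/b)$. Then (3) gives $\hat\lambda_1\hat u_{1,\ell}=b^2x_1+O(b\alpha^2)$. Consequently,
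$$\hat\lambda_1=b^2+O(b\alpha^2),\qquad\hat u_{1,\ell}=x_1+O(\alpha^2/b),\qquad\|\mathcal T_2/b-x_2^{\otimes3}\|=O(\alpha^2).$$
A second application gives $\hat u_{2,\ell}=x_2+O(\alpha^2)$ and $\hat\lambda_2=b(1+O(\alpha^2))$. Thus $\langle\hat u_{1,\ell},\hat u_{2,\ell}\rangle=\alpha+O(\alpha^2)$, all alignments exceed $\alpha/2$, and both singular values lie far outside $\mathcal S(\mu)$.

These statistics are bounded Lipschitz functions on $\{\|W\|\le2\}$, uniformly in $n$. Extend them to bounded Lipschitz functions of all $W$, and pass to a sequence of dimensions along which their means converge. Gaussian concentration and the Borel–Cantelli lemma give almost sure convergence.

*The equation fails.* Let $Q$ be the projection on $\{x_1,x_2\}^\perp$. Put
$$w_{i,\ell}=Q\hat u_{i,\ell},\qquad a_{i,\ell}=\hat u_{i,\ell}-w_{i,\ell},\qquad z_{i,\ell}=Q(W\cdot a_{i,-\ell}),\qquad\pi_\ell=\langle\hat u_{1,-\ell},\hat u_{2,-\ell}\rangle .$$
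Projecting (3) gives the exact identities
$$\hat\lambda_1w_{1,\ell}=Q(W\cdot\hat u_{1,-\ell}),\qquad\hat\lambda_2w_{2,\ell}=Q(W\cdot\hat u_{2,-\ell})-\pi_\ell\,Q(W\cdot\hat u_{1,-\ell}).$$
Hence $w_{i,\ell}=O(1/b)$ and $\hat\lambda_2w_{2,\ell}=z_{2,\ell}-\pi_\ell z_{1,\ell}+O(1/b)$. By trilinearity,
$$\Big\langle W,\bigotimes_\ell\hat u_{2,\ell}\Big\rangle=\Big\langle W,\bigotimes_\ell a_{2,\ell}\Big\rangle+\frac1{\hat\lambda_2}\sum_\ell\langle z_{2,\ell},\,z_{2,\ell}-\pi_\ell z_{1,\ell}\rangle+O(b^{-2}).$$

Let $e_1,e_2$ be an orthonormal basis of the signal plane. The first term on the right involves only eight Gaussian coordinates of variance $1/(3n)$, so it tends to zero. In each mode, the four vectors $Q(W\cdot(e_s\otimes e_t))$ are independent Gaussian vectors whose Gram matrix tends to $I/3$. Therefore $\langle z_{2,\ell},z_{i,\ell}\rangle=\frac13\langle a_{2,-\ell},a_{i,-\ell}\rangle+o(1)$. Since $\pi_\ell^2=\alpha^4+O(\alpha^5)$, we obtain
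$$\lim\Big\langle W,\bigotimes_\ell\hat u_{2,\ell}\Big\rangle=\frac1{3\lambda_2}\sum_\ell\big(1-\lim\pi_\ell^2\big)+O(b^{-2})=\frac1{\lambda_2}-\alpha^9+O(\alpha^{10}).$$
By (3), this limit exists and equals $\lambda_2+\lambda_1\prod_\ell\eta_{12,\ell}-\sum_k\beta_k\prod_\ell\rho_{k2,\ell}$. Adding $g(\lambda_2)=-1/\lambda_2+O(b^{-2})$ proves the claim. ∎

This discrepancy agrees with Corollary 3.8, where $3\tau\eta^2\sim-\eta^4/\lambda_2$ for large singular values. Its small size may explain why the simulations in [1] did not reveal it.

## 4. CONCLUSION AND DISCUSSION

The limits of Hotelling deflation satisfy the two matrix identities (11). The system in [1] is what remains when the off-diagonal entries of the response matrices are dropped, and Proposition 3.9 shows that they cannot be dropped. In our proof, the condition $\lambda_i\notin\mathcal S(\mu)$ serves only to define the coefficients and to supply the contraction factor in (7).

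One limitation remains. When some $\lambda_i$ is at most $(d-1)\sqrt d$, we rely on Assumption 3.3, which is not among the printed hypotheses of [1]. The exponentially large expected number of critical points in the symmetric model [4] suggests that some restriction on their selection is needed near the edge, but we have not proved this. As in [1], convergence of the statistics is assumed, and uniqueness of solutions to the limiting system is not addressed.
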